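# THE COMPLEXITY OF NONMONOTONE AFFINE VARIATIONAL INEQUALITIES WITH $m$ CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study affine variational inequalities with rational data on a set in $R^n$ given by $m$ convex quadratic constraints. The mapping need not be symmetric or monotone. For every fixed $m$, solvability is decided and an exact solution is found in deterministic polynomial time, without a constraint qualification. If the set is nonempty and the Hessians of the constraints have a positive definite sum, a randomized method finds an $\varepsilon$-solution in $O(n^mL^c)$ bit operations, where $L$ is the bit length of the data and of $\varepsilon$, and $c$ is an absolute constant. This bound comes from a continuation method for polynomial problems of fixed degree, whose worst-case cost is the Bézout number times a polynomial in $L$. We also give two conditional lower bounds, which exclude every exponent $\alpha m$ with $\alpha<1$. The first, for optimizing over the solutions, assumes the strong exponential time hypothesis. The second, for finding one solution, assumes an analogous hypothesis on discrete fixed points.

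## 1. Introduction

The variational inequality problem $VI(X,F)$ asks for a point $x^*$ such that

$$x^*\in X,\qquad F(x^*)^T(y-x^*)\ge0,\quad\forall\,y\in X.\tag{1.1}$$

We take $X=\{x\in R^n: g_i(x)\le0,\ i=1,\dots,m\}$ with convex $g_i$. Our main interest is the case

$$F(x)=Bx+b,\qquad g_i(x)=\tfrac12x^TQ_ix+a_i^Tx+\beta_i,\tag{1.2}$$

where the $Q_i$ are symmetric positive semidefinite and $B$ is arbitrary.

Peng [18] treats (1.1) by unconstrained minimization of a merit function for its Karush–Kuhn–Tucker (KKT) conditions, and suggests a trust region method built on such problems. His tests include (1.2) with the two constraints of the Celis–Dennis–Tapia (CDT) subproblem and a nonsymmetric $B$. The theory there is local, and the method sometimes fails. Since a solution exists whenever $X$ is nonempty and compact, one wants to know whether it can always be found efficiently, and what each further constraint costs.

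For symmetric $B$ it is enough to minimize a quadratic function. Bienstock [4], using work of Barvinok [2], showed that this can be done approximately in polynomial time for fixed $m$ when one constraint is an ellipsoid. See also [8], and [20] for $m=2$. For nonsymmetric $B$, Anagnostides, Panageas and Yan [1] recently gave a polynomial method for one ball, by bisection on its single multiplier. They also proved PPAD-completeness for $\ell_p$ balls with $p\ne2$, and for quadratic $F$ on a ball. Problem (1.2) is known to be PPAD-complete on a box, where $m=n$ (see [1]).

The purpose of this paper is to determine how the cost of (1.2) depends on $m$. We prove the following results for rational data.

* For fixed $m$, the problem is solvable exactly in deterministic polynomial time (Theorem 4.2).
* If $X\neq\emptyset$ and $\sum Q_i$ is positive definite, a randomized method finds an approximate solution in time $O(n^mL^c)$, with $c$ independent of $m$. Within the same bound it lists all solutions with a prescribed margin of nondegeneracy (Theorem 4.1).
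* For optimizing over these solutions, no exponent $\alpha m$ with $\alpha<1$ is possible under the strong exponential time hypothesis (Theorem 5.1).
* Finding one solution is as hard as a succinctly described fixed point problem on an $m$-dimensional grid of side about $n$ (Theorem 5.2).

The second result is a case of a general one. Polynomial variational inequalities of fixed degree, with convex constraints and a given bound on the feasible set, can be solved approximately in randomized time *linear* in the Bézout number of their KKT systems, up to a polynomial factor (Theorem 3.2). No nondegeneracy is assumed. For such numbers see [16], and for a semidefinite approach to polynomial problems see [17].

By comparison, the symbolic method of [19] is quadratic in the Bézout number. The smoothed bound for continuation in [5] is polynomial in the inverse size of the perturbation, whereas we need a polynomial in its logarithm. Multihomogeneous homotopies are due to Morgan and Sommese [14], and high order predictors are used in [9] and [22]. The step we add is to charge every rejected step to a branch point or a pole, and to count these points for all paths together.

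Section 2 contains notation and known results. The continuation method is analysed in Section 3 and applied to (1.2) in Section 4. The lower bounds are proved in the last section.

## 2. Preliminaries

Norms are Euclidean or the induced operator norms. We write $L\ge n+m$ for the bit length of the whole input, including $\varepsilon\in(0,1)$ and the bounds $K,\Delta$ below.

A positive number is called *moderate* if it lies between $2^{-p(L)}$ and $2^{p(L)}$, where the polynomial $p$ depends only on the degree $d$ fixed below. A product of polynomially many numbers with a common moderate bound is moderate. All our moderate bounds are effective, so the algorithms may use them.

**Definition 2.1.** *A point $x$ is an $\varepsilon$-solution if $g_i(x)\le\varepsilon$ for all $i$, and $F(x)^T(y-x)\ge-\varepsilon$ for all $y\in X$.*

For $S\subset\{1,\dots,m\}$ define

$$P_S(x,\lambda_S)=\begin{pmatrix}F(x)+\sum_{i\in S}\lambda_i\nabla g_i(x)\\ g_i(x),\ i\in S\end{pmatrix}.\tag{2.1}$$

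A KKT point is a pair $x\in X$, $\lambda\ge0$ such that $\lambda_ig_i(x)=0$ for all $i$ and $P_S(x,\lambda_S)=0$ for the active set $S$. By convexity, every KKT point gives a solution. The converse holds under Slater's condition, also relative to an affine subspace. For these facts and the existence of solutions on compact sets, see [10].

**Definition 2.2.** *A solution $x$ is $K$-regular if it belongs to a KKT point with*

$$\|(x,\lambda)\|\le K,\qquad \|P_S'(x,\lambda_S)^{-1}\|\le K,\qquad \lambda_i-g_i(x)\ge1/K,\quad i=1,\dots,m.$$

This is a quantitative form of the nonsingularity and strict complementarity used in [18, Theorem 3.3].

**Lemma 2.1.** *Let $P:C^N\to C^N$ be polynomial and $R\ge1$. Suppose that $\|P'(z)^{-1}\|\le R$, that $\|P''\|\le R$ within distance 1 of $z$, and that $\|P(z)\|\le1/(4R^3)$. Then*

$$\|P(w)-P(w')\|\ge\|w-w'\|/(2R)\tag{2.2}$$

*on the ball of radius $1/(2R^2)$ about $z$. This ball contains exactly one zero. It is nonsingular, lies within $2R\|P(z)\|$ of $z$, and is real if $P$ and $z$ are real.*

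*Proof.* On this ball the map $w\mapsto w-P'(z)^{-1}P(w)$ has derivative of norm at most $1/2$. It moves the centre by at most half the radius. All statements follow from the contraction principle. □

We also need two known theorems.

**Theorem 2.1** (Bézout; see [14], [21]). *Consider $n_1+\dots+n_k$ multihomogeneous equations on the product of complex projective spaces $\mathbb P^{n_1}\times\dots\times\mathbb P^{n_k}$, with multidegrees $(d_{i1},\dots,d_{ik})$. The number of isolated zeros, counted with multiplicity, is at most the coefficient of $\prod_j\xi_j^{n_j}$ in $\prod_i\sum_jd_{ij}\xi_j$. Equality holds if all zeros are isolated.*

**Theorem 2.2** (Grigoriev and Pasechnik [8]). *Let $Q:R^N\to R^k$ have components of degree at most 2, and let $p$ be a polynomial of degree $\delta$ in $k$ variables, all with integer coefficients. One can compute a finite set of algebraic points of $\{z:p(Q(z))=0\}$, in real univariate representation, which meets every connected component. This takes $(\delta N)^{O(k)}$ arithmetic operations, on integers at most $(\delta N)^{O(k)}$ times as long as the input.*

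The following assumptions are used in Section 3.

**Assumptions.**

(i) *The integer $d\ge1$ is fixed and $1\le e\le d+1$. The mapping $F$ is polynomial of degree at most $d$, and the $g_i$ are convex polynomials of degree at most $e$. All coefficients are rational.*

(ii) *$X$ is nonempty, and an integer $\Delta$ is given such that $\max_ig_i(x)\le1$ implies $\|x\|\le\Delta$.*

The Bézout number of the problem is

$$D=\sum_{s=0}^{\min(m,n)}\binom msD_s,\qquad D_s=\binom ns e^sd^{\,n-s}.\tag{2.3}$$

## 3. A Continuation Method for Polynomial VI

Fix $s\le n$ and put $N=n+s$. Let $\mathcal P$ be the space of complex systems of $N$ equations in $z=(x,\lambda)\in C^n\times C^s$ of the following form. The first $n$ equations have degree at most $d$ in $x$ and at most 1 in $\lambda$. The last $s$ have degree at most $e$ in $x$ and do not contain $\lambda$.

This space has dimension $n^{O(1)}$ and contains $P_S$ when $|S|=s$. We homogenize with $x_0,\lambda_0$ and consider zeros in $\mathbb P=\mathbb P^n\times\mathbb P^s$. The number given by Theorem 2.1 is then $D_s$.

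Let $G\in\mathcal P$ be random, with the real and imaginary parts of its coefficients independent and uniform on $[-1,1]$. Let $P\in\mathcal P$ have rational coefficients of polynomial length, and let $t_0=2^{-p}$ be moderate, with $p$ a positive integer. We follow the zeros of

$$H_t=(1-t)P+tG,\qquad t_0\le t\le1.\tag{3.1}$$

A prime denotes the derivative in $z$. Put $\Omega=\{t\in C:t_0/2\le|t|\le2\}$.

**Lemma 3.1.** *Let $\Gamma\subset\Omega$ be a fixed union of a moderate number of segments and circles, and let $\delta$ be moderate. There is a moderate $R$ such that the following holds with probability at least $1-\delta$. For every $t\in\Gamma$, every zero $z$ of $H_t$ in $\mathbb P$ is affine, and $\|z\|\le R$, $\|H_t'(z)^{-1}\|\le R$.*

*Proof.* Cover $\mathbb P$ by the closed unit polydiscs of its $(n+1)(s+1)$ standard charts. In each chart, the constant terms of the equations of $G$ are independent and uniform. Thus for fixed $(z,t)$, conditionally on the other coefficients,

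$$\Pr\{\|H_t(z)\|\le u\}\le Cu^{2N}.\tag{3.2}$$

Here and below, $C$ denotes moderate numbers which do not depend on the current mesh size.

Let $r<1$. Consider the pairs $(z,t)$ with $t\in\Gamma$, $z$ in one of the polydiscs, and $|x_0|\le r$ or $|\lambda_0|\le r$. They have an $r$-net with at most $Cr^{-2(N-1)-1}$ points. A zero in this set gives a net point with $\|H_t(z)\|\le Cr$. By (3.2), this happens with probability at most $Cr$. Fix a moderate $r$ with $Cr\le\delta/2$. Outside this event, all zeros are affine and satisfy $\|z\|_\infty\le1/r$.

Now fix an affine $z$ and $t\in\Gamma$, and let $J=\det H_t'(z)$. Order the rows so that the last $s$ equations come first. Then $|J|$ is the product of the distances of the rows from the spans of the preceding rows.

The linear coefficients of $G$ add an independent random vector to each row. It lies in $C^n\times\{0\}$ for the first $s\le n$ rows, and in $C^N$ for the others. In either case that space contains a unit vector orthogonal to the preceding rows, and this vector has a coordinate of modulus at least $N^{-1/2}$. So each distance is at most $u$ with conditional probability at most $Cu^2$. It follows that $E|J|^{-3/2}\le C$, and hence

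$$\Pr\{|J|\le u\}\le Cu^{3/2}.$$

Take a $u$-net of $\{\|z\|_\infty\le1/r\}\times\Gamma$ with at most $Cu^{-2N-1}$ points. A zero with $|J|\le u$ gives a net point where $\|H_t(z)\|$ and $|J|$ are both at most $Cu$. Since $J$ does not depend on the constant terms, this has probability at most

$$Cu^{-2N-1}\,u^{2N}\,u^{3/2}=Cu^{1/2}.$$

Choose a moderate $u$ making this at most $\delta/2$. Cramer's rule then bounds the inverse. □

We apply the lemma twice. First take $\Gamma=[t_0,1]$. By Theorem 2.1, the zeros form $D_s$ disjoint continuous paths $z_j(t)$. By Lemma 2.1 there is a moderate $\rho$ such that each path extends holomorphically, with a moderate bound, to the disc of radius $\rho$ about every point of $[t_0,1]$.

Divide each interval $[2^{-l},2^{1-l}]$, $1\le l\le p$, into eight equal *initial* intervals. We use these and the intervals obtained from them by repeated bisection. For such an interval $I$, let $U_I\subset\Omega$ be the open disc of radius $4|I|$ about its midpoint. Call the pair $(j,I)$ *good* if $z_j|_I$ extends to a holomorphic map $U_I\to C^N$, and *bad* otherwise. All pairs with $|I|<\rho/4$ are good.

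Next apply the lemma to the circles $\partial U_I$ with $|I|\ge\rho/4$. By the maximum principle, all good extensions then have a moderate bound. Let $\mathcal E$ be the event that both applications succeed, so that $\Pr(\mathcal E)\ge1-2\delta$. Fix a moderate $R\ge1$ which, on $\mathcal E$, bounds the good extensions and satisfies the hypotheses of Lemma 2.1 at every $z_j(t)$.

Steps of length $\rho$ would be far too many. The next lemma shows that short steps are rarely needed.

**Lemma 3.2.** *Almost surely on $\mathcal E$, there are at most $D_sL^{O(1)}$ bad pairs.*

*Proof.* In each chart, the constant terms of $G$ enter $H_t(z)/t$ additively. By Sard's theorem, almost surely the derivative in $(t,z)$ has full rank at all zeros with $t\ne0$. These zeros therefore form a smooth complex curve in $(C\setminus\{0\})\times\mathbb P$.

Let $\mathcal C$ be the union of the components on which $t$ is not constant. It contains the paths. The projection to $t$ is proper, so it is a finite branched covering. Write $r_w$ for its ramification index at $w\in\mathcal C$.

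Consider a connected component of the part of $\mathcal C$ over $U_I$, and let $k$ be its degree. It contains at most $k$ of the paths over $I$. If $k\ge2$, the Riemann–Hurwitz formula gives

$$\sum_w(r_w-1)\ge k-1\ge k/2$$

on this component. If $k=1$, the component is the graph of a holomorphic map into $\mathbb P$. A path in it is bad only if the component contains an isolated zero of $x_0\lambda_0$. Hence

$$\#\{j:(j,I)\text{ is bad}\}\le2\sum_{t(w)\in U_I}(r_w-1)+\#\{\text{isolated zeros of }x_0\lambda_0\text{ on }\mathcal C\text{ over }U_I\}.\tag{3.3}$$

We now bound both terms over all of $\Omega$. There are finitely many ramification points over $\Omega$. After a linear change of homogeneous coordinates, one affine chart contains them all. Put $J=\det H_t'(z)$ in this chart. Differentiation with respect to a local parameter of $\mathcal C$ gives

$$J\dot z=-\operatorname{adj}(H_t')\,\partial_tH_t\,\dot t .$$

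At a ramification point, $\dot t$ vanishes to order $r_w-1$, and $\dot z\ne0$ by smoothness. Thus $J$ vanishes along $\mathcal C$ to order at least $r_w-1$. At unramified points $J\ne0$, because the tangent is not vertical. So $w$ is an isolated zero of the system $(H,J)$, of multiplicity at least $r_w-1$.

The degree of $J$ in each of $t,x,\lambda$ is at most $N(d+1)$. Apply Theorem 2.1 on $\mathbb P^1\times\mathbb P$. It bounds $\sum(r_w-1)$ by the coefficient of $\tau a^nb^s$ in

$$N(d+1)(\tau+a+b)(\tau+da+b)^n(\tau+ea)^s.$$

This polynomial is bounded coefficientwise by $N(d+1)\,(d(\tau+a)+b)^{n+1}e^s(\tau+a)^s$. The coefficient is therefore at most

$$N(d+1)(n+1)\binom{n+1}sd^{\,n+1-s}e^s=O(n^3D_s).$$

The same bound holds for the isolated zeros of $(H,x_0\lambda_0)$.

A point $t$ lies in at most nine discs $U_I$ with a given value of $|I|$. Only $L^{O(1)}$ lengths are at least $\rho/4$. Summing (3.3) over $I$ proves the lemma. □

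**Lemma 3.3.** *Suppose that the points $z_j$ are known within $1/(8R^2)$ at one end of $[t_0,1]$. Almost surely on $\mathcal E$, they can be computed at the other end, to any moderate accuracy, in $D_sL^{O(1)}$ bit operations. Only polynomially many bits of $G$ are read.*

*Proof.* Put $\eta=1/(16R^3)$, and let $\nu=L^{O(1)}$ be chosen below. We describe how path $j$ crosses an interval $I$ from an endpoint $t_1$.

First refine $z_j(t_1)$ by Newton's method. Then compute an approximation $\pi(t)$ of the Taylor polynomial of order $\nu$ of $z_j$ at $t_1$. Its coefficients $c_l$ are found successively: $-H_{t_1}'(c_0)c_l$ is the coefficient of $(t-t_1)^l$ in

$$H_t\big(c_0+\dots+c_{l-1}(t-t_1)^{l-1}\big).$$

By Cauchy's estimate on the disc of radius $\rho$, the true coefficients of order at most $\nu$ have a moderate bound. Each stage thus enlarges small errors by at most a moderate factor, and so do all $\nu$ stages together. Polynomial working precision, also for $G$, therefore gives any moderate accuracy. We make the error in $\pi$ at most $R2^{-\nu}$ for $|t-t_1|\le|I|$.

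Expand $H_t(\pi(t))$ in powers of $(t-t_1)/|I|$, and compute the sum of the norms of its coefficients within $\eta/4$. Accept the step if the result is at most $\eta/2$. Otherwise bisect $I$ and cross the two halves in turn.

*An accepted step is correct.* We have $\|H_t(\pi(t))\|\le\eta$ on $I$. By (2.2), whenever $\|\pi(t)-z_j(t)\|\le1/(2R^2)$, this distance is in fact at most $2R\eta=1/(8R^2)$. The first inequality holds at $t_1$. By continuity, the second holds on all of $I$.

*A good pair is accepted.* The disc of radius $2|I|$ about $t_1$ lies in $U_I$. By Cauchy's estimate, $\|\pi(t)-z_j(t)\|\le2R2^{-\nu}$ for complex $t$ with $|t-t_1|\le|I|$. Hence $\|H_t(\pi(t))\|\le C2^{-\nu}$ there, with $C$ moderate and independent of $\nu$. Each of the $O(\nu)$ coefficients in the test obeys the same bound. The test is passed when $\nu$ is a sufficiently large polynomial in $L$.

So the number of tests is at most $8pD_s$ plus twice the number of bad pairs. Each test costs $L^{O(1)}$, and Lemma 3.2 completes the proof. □

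Now we can state the first main result of this section.

**Theorem 3.1.** *Suppose that assumption* (i) *holds, and let $K$ and $\varepsilon$ be given. A randomized algorithm computes, in $DL^{O(1)}$ bit operations, a list of rational points, each within $\varepsilon$ of a solution of $VI(X,F)$. With probability at least $9/10$, every $K$-regular solution is within $\varepsilon$ of a point of the list. The exponent of $L$ depends only on $d$.*

*Proof.* The active set of a regular solution has at most $n$ elements. Fix $S$ with $|S|=s\le n$. We use the start system $P^0\in\mathcal P$ given by

$$(x_j^d-1)\Big(j^s+\sum_{i=1}^s\lambda_ij^{i-1}\Big)=0\quad(j\le n),\qquad\sum_{j=1}^nj^{i-1}x_j^e=A\delta_{i1}\quad(i\le s),\tag{3.4}$$

where $\delta_{i1}$ is the Kronecker symbol.

Choose $T\subset\{1,\dots,n\}$ with $|T|=s$. Choose $\lambda$ so that the second factor is $\prod_{l\in T}(j-l)$, and take $x_j^d=1$ for $j\notin T$. The last $s$ equations are then a Vandermonde system, whose solution is

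$$x_j^e=A\prod_{l\in T\setminus\{j\}}\frac l{l-j}+\kappa_j,\qquad j\in T.$$

The $\kappa_j$ have a moderate bound independent of $A$. For a large moderate integer $A$, we get $|x_j|\ge2$ for $j\in T$.

This gives $D_s$ distinct zeros with a moderate bound. At each of them the Jacobian is block triangular. One diagonal block is a diagonal matrix and the other two are scaled Vandermonde matrices. The determinant has modulus at least 1, so the inverse has a moderate bound.

Take $t_0$ moderate and small. By Lemma 2.1 these zeros yield $D_s$ distinct zeros of $(1-t_0)P^0+t_0G$, which can be computed to any moderate accuracy. Follow them to $t=1$ to obtain all zeros of $G$. Then follow (3.1) with $P=P_S$ from $t=1$ down to $t_0$.

Let $z=(x,\lambda_S)$ be the real part of a computed endpoint. Put $x$ in the list if

$$\|z\|\le2K,\quad\|P_S'(z)^{-1}\|\le2K,\quad\|P_S(z)\|\le\eta',$$

$$\lambda_i\ge\frac1{2K}\quad(i\in S),\qquad g_i(x)\le-\frac1{2K}\quad(i\notin S).$$

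For a small moderate $\eta'$, Lemma 2.1 gives an exact KKT point within $\varepsilon$ of every point that passes this test.

Conversely, consider a $K$-regular solution with active set $S$. By the same lemma, $H_{t_0}$ has a zero within $Ct_0$ of its KKT point, where $C$ is moderate and independent of $t_0$. On $\mathcal E$ this zero is one of the endpoints. If $t_0$ and the final error are small enough, it passes the test and lies within $\varepsilon$ of the solution.

There are at most $2^{m+1}$ homotopies, and we take $\delta=2^{-m}/40$. We stop any run which exceeds the bound of Lemma 3.3. The failure probability is at most $1/10$, and summing the costs over $S$ gives (2.3). □

The next theorem removes the regularity requirement.

**Theorem 3.2.** *Suppose that assumptions* (i) *and* (ii) *hold. A randomized algorithm finds an $\varepsilon$-solution of $VI(X,F)$, with probability at least $4/5$, in $DL^{O(1)}$ bit operations. If $F=\nabla f$, the point can also be required to satisfy $f(x)\le\min_Xf+\varepsilon$.*

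*Proof.* Put $\sigma=\varepsilon/(8n(\Delta+1))$, and let $(v,w)$ be uniform in $[0,\sigma]^n\times[\sigma,2\sigma]^m$. Consider $VI(X_w,F-v)$, where $X_w=\{x:g(x)\le w\}$. This set is compact and contains $X$. Any $\bar x\in X$ is a Slater point, so solutions exist and have multipliers. By convexity,

$$\sigma\sum_i\lambda_i\le\sum_i\lambda_i\big(g_i(x)-g_i(\bar x)\big)\le(F(x)-v)^T(\bar x-x).$$

Thus the multipliers have a moderate bound.

Put $u_i=\lambda_i+g_i(x)-w_i$ and $u^\pm=\max(\pm u,0)$. The KKT conditions become

$$\Phi(x,u):=\Big(F(x)+\sum_iu_i^+\nabla g_i(x),\ \ g(x)+u^-\Big)=(v,w).$$

All solutions $(x,u)$ lie in a fixed cube of moderate size, on which $\Phi$ has a moderate Lipschitz constant. Let $E$ be the part of this cube where $|u_i|\le\kappa$ for some $i$, or $|\det\Phi'|\le\kappa$. By the area formula,

$$\operatorname{vol}\Phi(E)\le\int_E|\det\Phi'|\le C\kappa$$

with $C$ moderate. For a small moderate $\kappa$, we have $(v,w)\notin\Phi(E)$ with probability at least $9/10$. Outside $E$ we have $\det\Phi'=\pm\det P_S'$, where $S=\{i:u_i>0\}$. So on this event all solutions of the perturbed problem are $K$-regular, for a moderate $K$.

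Round $(v,w)$, within its box, to a sufficiently small moderate accuracy. By Lemma 2.1, each solution moves to a nearby $2K$-regular solution of the rounded problem. Apply Theorem 3.1 to that problem, with a sufficiently small moderate tolerance.

An exact solution $x$ of the rounded problem satisfies $g_i(x)\le2\sigma$ and $F(x)^T(y-x)\ge-2\Delta\sigma\sqrt n$ for $y\in X$. Hence every listed point is an $\varepsilon$-solution. The list is nonempty with probability at least $4/5$.

If $F=\nabla f$, a minimizer of $f-v^Tx$ on $X_w$ is one of the solutions before rounding. Its value of $f$ is at most $\min_Xf+2\Delta\sigma\sqrt n$. It is therefore enough to return the listed point with the least $f$. □

## 4. Application to Constraints of Trust Region Type

We return to (1.2). Here $d=1$ and $e=2$, so

$$D=\sum_s2^s\binom ms\binom ns\le2^m\binom{n+m}m.\tag{4.1}$$

If $\sum Q_i$ is positive definite, the inequality $\sum g_i(x)\le m$ provides a moderate $\Delta$. Theorems 3.1 and 3.2 give the following result.

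**Theorem 4.1.** *Let the data in* (1.2) *be rational, $X\ne\emptyset$, and $\sum Q_i$ positive definite. There is an absolute constant $c$ such that each of the following tasks can be done, with probability at least $4/5$, in $O(2^m\binom{n+m}mL^c)$ bit operations, which is $O(n^mL^c)$ for fixed $m$:*

(a) *find an $\varepsilon$-solution;*

(b) *list, within $\varepsilon$, all $K$-regular solutions, every listed point being within $\varepsilon$ of a solution;*

(c) *for symmetric $B$, find an $\varepsilon$-solution at which $\frac12x^TBx+b^Tx$ is at most its minimum on $X$ plus $\varepsilon$.*

For the two CDT constraints, $D=2n^2+2n+1$. This number is 41 for the four-dimensional affine examples in [18].

If a larger exponent is accepted, neither randomness nor boundedness is needed. The KKT system has $n$ bilinear equations, so Theorem 2.2 does not give a polynomial bound when applied to it directly. The proof below rewrites the system in terms of $O(m)$ quadratic functions. Its multiplier rule is of the type given in [3].

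**Theorem 4.2.** *For arbitrary rational data in* (1.2), *a deterministic algorithm decides in $L^{O(m)}$ bit operations whether $VI(X,F)$ has a solution. If so, it computes an exact algebraic point in every connected component of the solution set.*

*Proof.* Apply Theorem 2.2 to $\sum_j(g_j(x)+\tau_j^2)^2=0$ to decide whether $X$ is empty. Suppose that it is not. Adding the term $(\tau_i\tau'-1)^2$ decides whether $g_i<0$ somewhere on $X$. We thus find the set $I_0$ of indices for which $g_i$ vanishes on all of $X$.

Let $V$ be spanned by the vectors $a_i$ and the ranges of the $Q_i$, for $i\in I_0$. Let $\Pi$ be the orthogonal projector onto $V^\perp$. It is rational and computable in polynomial time.

If $x,y\in X$ and $i\in I_0$, then $g_i$ vanishes on $[x,y]$. This gives $Q_i(y-x)=0$, and then $a_i^T(y-x)=0$. Conversely, these $g_i$ are constant on $x+V^\perp$. Hence for every $x\in X$,

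$$X=\{y\in x+V^\perp:g_i(y)\le0,\ i\notin I_0\}.$$

This description satisfies Slater's condition, as one sees by averaging points of $X$. Also $\Pi\nabla g_i=0$ for $i\in I_0$. Therefore $x\in X$ is a solution if and only if there is $\lambda\ge0$ with $\lambda_ig_i(x)=0$ for all $i$ and $\Pi(F(x)+\sum\lambda_i\nabla g_i(x))=0$.

Introduce vectors $y_i\in R^n$ and scalars $\sigma_i,\tau_i$. The conditions above are equivalent to the solvability of

$$\|y_i\|^2-2\lambda_ix^Ty_i+\lambda_i^2\|x\|^2=0,\tag{4.2}$$

$$\lambda_i=\sigma_i^2,\qquad g_i(x)+\tau_i^2=0,\qquad\lambda_i\tau_i=0,\tag{4.3}$$

$$\Big\|\Pi\Big(Bx+b+\sum_i(Q_iy_i+\lambda_ia_i)\Big)\Big\|^2=0,\tag{4.4}$$

because (4.2) says that $y_i=\lambda_ix$.

The sum of the squares of these equations is a polynomial of degree at most six in $6m+2$ functions of degree at most two. These functions are $\|x\|^2$, $x^Ty_i$, $\|y_i\|^2$, $g_i(x)$, $\lambda_i$, $\sigma_i$, $\tau_i$ and the left side of (4.4). Apply Theorem 2.2 and project the sample points to $x$. The projection is continuous and maps onto the solution set, so every component is met. □

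For example, consider a game with a fixed number of players. Each player chooses a point of an ellipsoid of any dimension, and has a quadratic cost which is convex in that player's own variable. For rational data, Theorem 4.2 computes an exact Nash equilibrium in polynomial time.

## 5. Lower Bounds

Both reductions use the following *triangular instances*. Divide the coordinates into $m$ blocks $x^{(i)}$, and let $i(v)$ be the block of coordinate $v$. Put

$$g_i(x)=\tfrac12(\|x^{(i)}\|^2-1),\qquad F_v(x)=x_v-A_v(x_1,\dots,x_{v-1}),\tag{5.1}$$

with affine $A_v$. Thus $X$ is a product of $m$ balls, $\sum Q_i=I$, and $B$ is triangular with unit diagonal. In this section, "moderate" refers to an absolute polynomial in $n$.

With $\theta_i=1/(1+\lambda_i)$, stationarity reads

$$x_v=\theta_{i(v)}A_v(x_1,\dots,x_{v-1}).\tag{5.2}$$

This defines a polynomial map $x(\theta)$. The solutions are the points $x(\theta)$, $\theta\in(0,1]^m$, for which $\|x^{(i)}(\theta)\|\le1$ for all $i$, with equality when $\theta_i<1$.

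As in Valiant's work [23], we use the triangular system to evaluate polynomials. Call a polynomial in $\theta$ *available* if it is an affine function of the coordinates introduced so far. Let $p$ be available and let $\gamma>0$ be a small rational number.

* An *auxiliary* coordinate $x_v=\gamma\theta_ip$ in block $i$ makes $\theta_ip$ available. Hence $p\,w(\theta_i)$ becomes available at the cost of $\deg w$ coordinates, for any polynomial $w$ in one variable.
* Each block also gets one unscaled *main* coordinate, of the form $\psi_i=\theta_ip$.

Then

$$\|x^{(i)}(\theta)\|^2=\psi_i(\theta)^2+\gamma^2r_i(\theta),\tag{5.3}$$

where $r_i\ge0$ does not depend on $\gamma$. In both reductions, all coefficients have bit length $n^{O(1)}$. The $r_i$ and their first two derivatives have moderate bounds within distance 1 of $[0,1]^m$.

The strong exponential time hypothesis [12], in its randomized form, states that there is no $\delta>0$ such that, for every $k$, $k$-SAT with $N$ variables can be solved in randomized time $O(2^{(1-\delta)N})$. We split the variables into groups as in [15].

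**Theorem 5.1.** (a) *For every odd $q$ and $n=mq$, there is a triangular instance with $(n/m)^m$ solutions, all $K$-regular for a moderate $K$.*

(b) *Consider triangular instances all of whose solutions are $K$-regular, with $K$ given. Suppose that there are constants $\alpha<1$ and $c$ such that, for every fixed $m$, the maximum of $x_n$ over the solutions can be computed within $\varepsilon$ in randomized time $O(n^{\alpha m}L^c)$. Then the randomized strong exponential time hypothesis fails.*

*Proof.* Let $q$ be odd, and put

$$\tau_j=\frac12+\frac j{2q+2}\quad(1\le j\le q),\qquad\psi(t)=1-\prod_{j=1}^q\Big(1-\frac t{\tau_j}\Big).$$

Since $\psi(0)=0$, we may take $\psi_i=\psi(\theta_i)$, using $q$ coordinates in each block. The next two paragraphs also apply when further auxiliary coordinates are present.

On $[0,1]$ we have $0\le\psi\le2$ and $|\psi(t)^2-1|\ge\min_j|t-\tau_j|^q$. Since $q$ is odd, $\psi(1)>1$, so $\theta_i=1$ is infeasible. The solutions therefore correspond to the zeros in $(0,1)^m$ of

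$$\Psi_i(\theta)=\psi(\theta_i)^2-1+\gamma^2r_i(\theta),\qquad i=1,\dots,m.$$

For $\gamma=0$ these are the $q^m$ points of the grid $\{\tau_j\}^m$, where $\Psi'$ is diagonal with a moderately bounded inverse. For a small moderate $\gamma$, every zero is close to the grid by the inequality above. Lemma 2.1 then gives exactly one zero near each grid point.

At such a solution, the upper left block of the KKT Jacobian is triangular with determinant at least 1. Its Schur complement is $-\frac12\Psi'(\theta)\operatorname{diag}(\theta_i^2)$. The multipliers are positive and moderate. By Cramer's rule, the solution is $K$-regular for a moderate $K$. This proves (a).

For (b), take a $k$-SAT formula with $N$ variables and $C=N^{O(1)}$ clauses. We may assume that $m$ divides $N$. Split the variables into $m$ equal groups and put $q=2^{N/m}+1$. For each group, label the nodes $\tau_j$ by assignments of its variables, so that every assignment occurs.

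For a clause $l$, let $u_{li}$ be the interpolating polynomial of degree less than $q$ which is 0 at the nodes whose assignment of group $i$ satisfies $l$, and 1 at the other nodes. Put

$$\varphi(\theta)=\prod_{l=1}^C\Big(1-\prod_{i=1}^mu_{li}(\theta_i)\Big).$$

On the grid, $\varphi$ is the truth value of the formula. It is made available, one clause after another, with at most $Cmq$ auxiliary coordinates. Finally add $x_n=\gamma\theta_1\varphi$.

For a small moderate $\gamma$, the maximum of $x_n$ over the solutions is at least $3\gamma/8$ if the formula is satisfiable, and at most $\gamma/8$ otherwise. Take $\varepsilon=\gamma/10$.

We have $n\le N^{O(1)}2^{N/m}$. Both $L$ and the cost of the construction are at most $n^{c_0}$, with $c_0$ absolute. We may assume $\alpha\ge0$ and $c\ge1$. The supposed algorithm decides satisfiability in time

$$N^{O(1)}2^{(\alpha+cc_0/m)N}.$$

Choose $m$, independently of $k$, so that $\alpha+cc_0/m<1$. □

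The task in (b) is solved in time $O(n^mL^c)$ by Theorem 4.1(b). To treat the search for just one solution, we need an approximate form of (5.2).

**Lemma 5.1.** *Let $x$ be an $\varepsilon$-solution of a triangular instance with coefficients of length $n^{O(1)}$. Put $\lambda_i=\|F^{(i)}(x)\|$ and $\theta_i=1/(1+\lambda_i)$. Then, with a moderate $C$ independent of $\varepsilon$,*

$$\|x-x(\theta)\|\le C\sqrt\varepsilon,\qquad\|x^{(i)}\|\le1+\varepsilon,\qquad\lambda_i(1-\|x^{(i)}\|)\le C\varepsilon.$$

*Proof.* The second inequality follows from $g_i(x)\le\varepsilon$. Put $h_i=\lambda_i+F^{(i)}(x)^Tx^{(i)}$. Definition 2.1 gives $\sum h_i\le\varepsilon$. Also

$$h_i\ge\lambda_i(1-\|x^{(i)}\|)\ge-\lambda_i\varepsilon.$$

So $h_i\le C\varepsilon$ for each $i$, which proves the third inequality. Finally,

$$\|F^{(i)}(x)+\lambda_ix^{(i)}\|^2=2\lambda_ih_i+\lambda_i^2(\|x^{(i)}\|^2-1)\le C\varepsilon.$$

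Thus (5.2) holds within $C\sqrt\varepsilon$, and forward substitution gives the first inequality. □

We use the discrete fixed point problem of [6], in the following form. A branching program with $W$ vertices, reading the bits of $u$, assigns a colour $\chi(u)\in\{0,\dots,m\}$ to each $u\in\{0,\dots,q-1\}^m$. At other integer points, $\chi(u)$ is the least $i$ with $u_i<0$, or 0 if there is none. Thus

$$\chi(u)=0\Rightarrow u\ge0,\qquad\chi(u)=i\ge1\Rightarrow u_i<q.\tag{5.4}$$

One must find points of all $m+1$ colours, at mutual $\ell_\infty$ distance at most 1. The averaging over shifted roundings in the next proof comes from [7] and [6].

**Theorem 5.2.** *From a discrete fixed point problem one can construct a triangular instance with $m$ balls in dimension $n\le q(Wm)^{O(1)}$, and a tolerance $\varepsilon=2^{-n^{O(1)}}$, such that every rational $\varepsilon$-solution yields a solution of the discrete problem. Construction and decoding take polynomial time. All exponents are absolute.*

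*Proof.* Add $2m$ vertices for range tests. We obtain a program with $W'=W+2m$ vertices which computes $\chi$ everywhere. Each inner vertex asks a yes-or-no question about one coordinate. Put

$$M=20(m+1)^2,\qquad\rho=(m+1)/M.$$

For $\theta\in[0,1]^m$ define

$$u^l_i=\lfloor4q\theta_i+l/M\rfloor-2q,\qquad l=0,\dots,M-1.$$

The points $u^l$ are at mutual $\ell_\infty$ distance at most 1. Call $l$ *safe* if all the numbers $4q\theta_i+l/M$ are at distance at least $1/(2M)$ from the integers. Each coordinate spoils at most one $l$, so at most $m$ shifts are unsafe.

Fix $l$ and a question about $u_i^l$. At the safe values of $\theta_i$, the answer agrees with a piecewise linear function $[0,1]\to[0,1]$ of Lipschitz constant at most $4qM$. By Jackson's theorem [13], this function is within $1/(10MW')$ of a polynomial of degree $O(qM^2W')$, obtained by damping its Chebyshev expansion. Round the coefficients and contract the values slightly towards $1/2$. This gives, in polynomial time, a rational polynomial $w:[0,1]\to[0,1]$ with error at most $1/(MW')$.

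Choose $l$ uniformly and run the program, answering each question "yes" with the corresponding probability $w(\theta_i)$. Let $\alpha_j(\theta)$ be the probability of ending with colour $j$. The $\alpha_j$ are polynomials, nonnegative on $[0,1]^m$, with sum 1. For a safe $l$, the result differs from $\chi(u^l)$ with probability at most $1/M$. Consequently,

$$\alpha_j(\theta)>\rho\quad\Longrightarrow\quad\chi(u^l)=j\text{ for some }l.\tag{5.5}$$

Make the probabilities of visiting the vertices available in topological order. For each $l$, a vertex costs $\deg w$ coordinates. Take as main coordinates

$$\psi_i=\big(1-(1-\theta_i)^M\big)(1+\alpha_0-\alpha_i).$$

The first factor is divisible by $\theta_i$, as required. Also $0\le\psi_i\le1+\alpha_0-\alpha_i\le2$. The total dimension is $O(qM^3W'^2)$.

Choose a small moderate $\gamma$, and then a small moderate $\varepsilon$. By (5.3) and Lemma 5.1, the vector $\theta$ obtained from an $\varepsilon$-solution satisfies

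$$\psi_i\le1+\rho\ \text{ for all }i,\qquad\psi_i\ge1-\rho\ \text{ if }\theta_i<3/4.\tag{5.6}$$

We first show that colour 0 occurs. If $\theta_i<3/4$, then (5.6) gives $\alpha_i\le\alpha_0+\rho$. If $\theta_i\ge3/4$, then $u_i^l\ge q$ for all $l$, so $\alpha_i\le\rho$ by (5.4) and (5.5). Summing gives

$$1\le(m+1)\alpha_0+m\rho,$$

and hence $\alpha_0\ge19\rho$. By (5.5), some $u^l$ has colour 0.

Now (5.4) shows that $\theta_i\ge1/4$ for all $i$. Since $2(3/4)^M\le\rho$, we obtain

$$1+\rho\ge\psi_i\ge1+\alpha_0-\alpha_i-\rho.$$

So $\alpha_i\ge17\rho$ for every $i$, and all colours occur among the $u^l$. These points can be computed exactly, because the numbers $\lambda_i^2$ are rational. □

Suppose that one $\varepsilon$-solution could be found in time $O(n^{\alpha m}L^c)$ for every fixed $m$, with $\alpha<1$ and $c$ independent of $m$. By Theorem 5.2, the discrete problem would be solvable in time

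$$q^{\alpha m+O(1)}W^{O(m)}.$$

Methods which only evaluate the mapping need $q^{m-O(1)}$ evaluations for fixed point problems at resolution $1/q$ [11]. The hypothesis that short branching programs allow no such saving is an analogue of the strong exponential time hypothesis. It is a separate assumption, and we do not derive it from the usual one. Under it, the exponent in Theorem 4.1(a) cannot be lowered to $\alpha m$ for any $\alpha<1$.
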